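\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Training variational quantum algorithms on multiple processors with the optimal number of synchronizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum algorithms (VQAs) can be trained on several quantum processors at once, at the price of repeated synchronization through a classical server. For their scheme QUDIO, Du, Qian, and Tao bounded the squared gradient norm after $T$ synchronizations by $O(T^{-1/2})$ plus a noise floor, and later analyses reach $O(T^{-1})$. Here we determine the optimal rate. We give a scheme in which the server reweights one batch of randomly shifted circuits to perform many descent steps. For $d$ parameters and initial loss gap $\Delta$, it finds an $\epsilon$-stationary point with $O(\Delta\sqrt d/\epsilon)$ synchronizations, which corresponds to the rate $O(T^{-2})$. Each synchronization uses about as many shots as one gradient estimate of accuracy $\epsilon$. The local datasets are arbitrary, and calibrated depolarizing noise leaves no floor. We also prove a lower bound, on quantum neural networks with the same regularized square loss, for all black-box schemes with arbitrary local updates. For $Q\ge2$ processors with $M$ shots each per synchronization, the optimal number of synchronizations is $\Theta(\Delta\sqrt d/(\epsilon\log(QM)))$ for budgets $QM$ from polynomial up to $\exp(\Theta(d^{1/4}))$.
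\end{abstract}
\maketitle

\section{Introduction}

Large learning models are trained on many machines in parallel. Adding machines divides the work, but the rounds in which they exchange information must still happen one after another. The number of these rounds therefore limits the benefit of parallel hardware.

The same limit applies to variational quantum algorithms (VQAs), where a classical optimizer tunes a parameterized circuit from measurement outcomes \cite{cerezo}. Du, Qian, and Tao \cite{qudio} proposed QUDIO, in which $Q$ processors run local stochastic gradient updates and a server averages their parameters in each of $T$ global steps. Their Theorem 1 bounds the mean squared gradient norm by $O(T^{-1/2})$ plus a floor caused by gate noise and finite sampling. Even without the floor, this bound needs order $\epsilon^{-4}$ global steps to certify gradient norm $\epsilon$, and it does not improve with $Q$.

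Subsequent studies have refined the scheme by shuffling Hamiltonian terms \cite{shuffle} or by distributing the parameters \cite{niu}. Ngo et al.\ \cite{anchor} use control variates and zero-noise extrapolation to remove the effect of heterogeneous data and to lower the floor. Emori et al.\ \cite{emori} remove the noise bias by calibration when the local objectives coincide. These two recent guarantees contain an optimization term of order $1/T$. For a circuit with $d$ parameters, whose smoothness constant can be of order $d$, such a term amounts to $O(\Delta d/\epsilon^2)$ global steps, where $\Delta$ is the initial loss gap. Classical methods of order $p$ \cite{birgin}, if supplied with exact derivative tensors, would take $O_p(\Delta(\sqrt d/\epsilon)^{1+1/p})$ steps. For general functions with $p$ Lipschitz derivatives, the exponent $1+1/p$ cannot be improved, even by parallel queries \cite{carmon,zhou}. Those hard functions are not losses of quantum circuits, so the number of synchronizations that VQAs need has remained undetermined.

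Our first contribution is a scheme based on \texttt{SH}ifted \texttt{A}nd \texttt{RE}weighted circuits (SHARE). It keeps the architecture, loss, and noise model of QUDIO, but moves the parameter updates to the server. It needs $O(\Delta\sqrt d/\epsilon)$ global steps, which improves all of the above bounds in both $d$ and $\epsilon$. It requires no similarity between the local datasets and, once the depolarizing rates are calibrated, has no floor.

Our second contribution is a matching lower bound for every black-box scheme, including schemes with adaptive local updates. If each processor takes $M$ shots per global step, then in a wide range of parameters the optimal number of global steps is
\begin{equation}\label{eq:law}
\Theta\!\left(\frac{\Delta\sqrt d}{\epsilon\,\log(QM)}\right),
\end{equation}
with no hidden logarithms. To our knowledge, no lower bound of this kind was known for distributed VQAs.

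Several ingredients come from earlier work. Descending on a local classical model of the loss is the idea of quantum analytic descent \cite{qad}; see also the patch surrogates of Ref.~\cite{lerch}. Writing a rotation as a signed mixture of three fixed rotations is probabilistic angle interpolation \cite{pai}, and Santos et al.\ \cite{santos} reweight quasiprobability samples to reuse them at nearby angles. Reweighting one batch over a ball is also used in parallel convex optimization \cite{bubeck,resque}. Our lower bound uses a black-box model in the spirit of Harrow and Napp \cite{harrow}, a hidden chain as in Nemirovski \cite{nemirovski}, and the odd--even split between machines of Arjevani and Shamir \cite{arjevani}. Surrounding a path by a reversed flow to exclude spurious solutions goes back to Hirsch, Papadimitriou, and Vavasis \cite{hpv}, with versions for potentials in Refs.~\cite{hubacek,babichenko}. The main new work is to realize such a path as a circuit loss at the optimal length scale without creating other approximate stationary points.

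Section \ref{sec:scheme} describes the model and SHARE. Section \ref{sec:qnn} states the upper and lower bounds for quantum neural networks (QNNs). Section \ref{sec:vqe} extends the upper bound to variational quantum eigensolvers (VQEs), and Section \ref{sec:end} discusses what remains open. The two theorems are proved in the appendices.

\section{Distributed optimization by shifting and reweighting}\label{sec:scheme}

The system consists of a classical server and $Q$ nodes, each with a quantum processor and a part of the problem. A \emph{shot} is one run of the circuit, on a local input and at parameters $\bt\in\mathbb R^d$ chosen by the node, followed by the prescribed measurement. In a \emph{global step}, the server sends a message to the nodes, each node takes at most $M$ shots, and the nodes report back. A node may choose its shots adaptively. Messages and classical computation are unrestricted, but the input states are accessible only through shots. After the last step the server outputs a point $\hat\bt$. We call any such randomized procedure a \emph{distributed scheme}. QUDIO is an example.

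SHARE has a target accuracy $\epsilon$ and a radius parameter $r\in[1,d/2]$. Its pseudocode is Alg.~\ref{alg}, and each global step has three stages.
\begin{enumerate}
\item The server broadcasts the current point $\bt^{(t)}$.
\item Each node runs circuits in which every angle is independently shifted by $\pm\pi/2$ with probability $r/d$, and reports the shifts and outcomes.
\item The server reweights these outcomes to estimate the gradient anywhere within distance $r/\sqrt d$ of $\bt^{(t)}$. It descends along a path of that length, unless it first meets a small gradient.
\end{enumerate}

\begin{algorithm}[H]
\caption{\textbf{SHARE.} The records and the estimate $g(\bv)$ are defined in Section \ref{sec:grad}.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bt^{(0)}$, $\epsilon$, $r$, $T$, the regularizer coefficient $\lambda$, and the step length $\eta=\epsilon/(2d+4\lambda)$
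\For{$t=0,\dots,T-1$}
\State All nodes, in parallel, collect $\lfloor M/2\rfloor$ records at $\bt^{(t)}$ and send them to the server
\State $\bv\gets\bm 0$
\For{$\lceil r/(\eta\sqrt d)\rceil$ iterations on the server}
\State \textbf{if} $\|g(\bv)\|\le3\epsilon/4$ \textbf{then output} $\hat\bt=\bt^{(t)}+\bv$ and stop
\State $\bv\gets\bv-\eta\,g(\bv)/\|g(\bv)\|$
\EndFor
\State $\bt^{(t+1)}\gets\bt^{(t)}+\bv$
\EndFor
\State \textbf{Output:} $\hat\bt=\bt^{(T)}$
\end{algorithmic}
\end{algorithm}

\textbf{Remark.} Every update uses data from all nodes. Thus there are no local trajectories that could drift apart.

\section{Accelerate QNN by SHARE}\label{sec:qnn}

Node $i$ holds a dataset $\mathcal D_i$ of $N$-qubit states $\rho$ with labels $y\in[0,1]$. The QNN outputs $h(\bt,\rho)=\Tr(OU(\bt)\rho U(\bt)^\dagger)$, where $0\preceq O\preceq\mathbb I$. As in the parameter-shift setting of Ref.~\cite{qudio}, each $\theta_j$ enters one gate $e^{-i\theta_jP_j/2}$ with $P_j$ a Pauli string. The loss is
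\begin{equation}\label{eq:loss}
\cL(\bt)=\cE(\bt)+\lambda\|\bt\|^2,\qquad
\cE(\bt)=\frac1Q\sum_{i=1}^Q\frac1{2|\mathcal D_i|}\sum_{(\rho,y)\in\mathcal D_i}\bigl(h(\bt,\rho)-y\bigr)^2,
\end{equation}
with $\lambda\ge0$. Vector norms are Euclidean and logarithms are natural.

Depolarizing noise of rate $p_i<1$ acts after each of the $L_Q$ layers on processor $i$. Put $f_i=(1-p_i)^{L_Q}$ and $\tau=\Tr(O)/2^N$. A shot then returns a bit with mean $f_ih(\bt,\rho)+(1-f_i)\tau$. We take $\tau$ and the $f_i$ to be known, and write
\[
\Lambda=\frac1Q\sum_{i=1}^Qf_i^{-4}.
\]

\subsection{Estimating the gradients on a ball}\label{sec:grad}

Let $\alpha=r/d$. A \emph{shift} $\bs\in\{0,\pm1\}^d$ has independent entries, equal to each of $\pm1$ with probability $\alpha/2$. To collect a \emph{record} at $\bt^{(t)}$, node $i$ draws $(\rho,y)$ uniformly from $\mathcal D_i$ and two independent shifts $\bs,\bs'$. It takes one shot at $\bt^{(t)}+\frac\pi2\bs$ and one at $\bt^{(t)}+\frac\pi2\bs'$, with outcomes $V$ and $V'$. It reports $(\bs,\bs',Z)$, where
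\begin{equation}\label{eq:Z}
Z=\frac12\left(\frac{V-(1-f_i)\tau}{f_i}-y\right)\left(\frac{V'-(1-f_i)\tau}{f_i}-y\right).
\end{equation}
The rescaling \cite{urbanek} and the use of two independent shots for a square \cite{sweke} are standard.

For an offset $\bv\in\mathbb R^d$, the server assigns the record the weight
\begin{equation}\label{eq:weight}
\Pi(\bv)=\prod_{j=1}^dk_{v_j}(s_j)\,k_{v_j}(s'_j),\qquad
k_v(0)=\frac{\cos v}{1-\alpha},\qquad k_v(\pm1)=\frac{1-\cos v\pm\sin v}{\alpha}.
\end{equation}
It averages the $l$-th records of all nodes into
\begin{equation}\label{eq:X}
X_l(\bv)=\frac1Q\sum_{i=1}^QZ_{i,l}\,\nabla\Pi_{i,l}(\bv),\qquad l=1,\dots,\lfloor M/2\rfloor .
\end{equation}
These vectors are unbiased for $\nabla\cE(\bt^{(t)}+\bv)$, but they may have heavy tails. Let $[\bv]$ be $\bv$ with every coordinate rounded toward zero to a multiple of $\epsilon/(8d^{3/2})$. The server uses
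\begin{equation}\label{eq:g}
g(\bv)=\operatorname{Mean}\bigl(X_1([\bv]),\dots,X_{\lfloor M/2\rfloor}([\bv])\bigr)+2\lambda(\bt^{(t)}+\bv).
\end{equation}
Here $\operatorname{Mean}$ is Hopkins' polynomial-time estimator, recalled in Lemma \ref{lem:mean}, run with the failure probability $e^{-B}$ specified below. The following guarantee is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$, $1\le r\le d/2$, and $\Delta\ge\cL(\bt^{(0)})-\inf\cL$. Put
\[
T=\left\lfloor\frac{4\Delta\sqrt d}{r\epsilon}\right\rfloor+1,\qquad B=d\log\frac{9d^2}{\epsilon}+\log\frac T\delta .
\]
If the number of shots per node and global step satisfies
\begin{equation}\label{eq:budget}
M\ge CB\left(1+\frac{e^{6r}\Lambda d}{Q\epsilon^2}\right),
\end{equation}
then with probability at least $1-\delta$, SHARE outputs within $T$ global steps a point with $\|\nabla\cL(\hat\bt)\|\le\epsilon$ and $\cL(\hat\bt)\le\cL(\bt^{(0)})$.
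\end{theorem}

Theorem \ref{thm:upper} has three consequences. First, under Eq.~\eqref{eq:budget} the squared gradient norm of the output is $O(\Delta^2d/(rT)^2)$, in place of the rates $T^{-1/2}$ and $T^{-1}$ above. For $r=1$, the main term of the total budget $QM$ is $\tilde O(\Lambda d^2/\epsilon^2)$, where $\tilde O$ hides logarithms. This is what the parameter-shift rule spends on a single gradient of accuracy $\epsilon$.

Second, noise affects the budget but not the attainable accuracy. This remains true for any fixed $M\ge2$, since the server can stay at one point for several global steps and pool the records. With $r=1$, accuracy $\epsilon$ is then reached after
\[
\tilde O\!\left(\Bigl(1+\frac{\Delta\sqrt d}\epsilon\Bigr)\Bigl(1+\frac dM+\frac{\Lambda d^2}{QM\epsilon^2}\Bigr)\right)
\]
global steps. This bound falls linearly in $Q$ as long as its last term dominates.

Third, a larger budget allows a larger radius. Taking $r$ proportional to $\log(QM)$ gives the upper bound in Eq.~\eqref{eq:law}.

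\textbf{Remark.} Approximate calibration suffices. Suppose Eq.~\eqref{eq:Z} uses $\hat f_i\in(0,1]$ with $|f_i/\hat f_i-1|\le\epsilon/(32\sqrt d)$. This replaces $h$ by $\tau+(f_i/\hat f_i)(h-\tau)$. Since $\|\nabla h\|\le\sqrt d/2$, the mean of $X_l$ changes by at most $\epsilon/16$, and the proof absorbs this by enlarging $C$.

\subsection{The optimality of the convergence rate}

The next theorem shows that no choice of local updates or aggregation rule does better. Its proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $Q\ge2$, $M\ge1$, $0<\Delta\le1/4$, and $0<\epsilon\le c\Delta$, and suppose that
\[
\Gamma:=\log\frac{QMd\Delta}{\epsilon}\le c\,d^{1/4}.
\]
For every distributed scheme with at most $c\Delta\sqrt d/(\epsilon\Gamma)$ global steps, there is a loss of the form \eqref{eq:loss} on which $\|\nabla\cL(\hat\bt)\|>\epsilon$ with probability at least $0.9$. This loss has $\lambda=4\Delta$, has $8d$ examples per node, and satisfies $\cL(\bm0)-\inf\cL\le\Delta$. The conclusion holds for all noise rates, including zero, and even if the ansatz, the observable, and the labels are known to the scheme.
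\end{theorem}

The utility $R_1$ of Ref.~\cite{qudio} is the expected squared gradient norm at a uniformly random iterate. Taking that iterate as the output shows that $R_1\ge0.9\epsilon^2$ on some instance in the setting of Theorem \ref{thm:lower}. The two theorems together give Eq.~\eqref{eq:law}.

\begin{corollary}\label{cor:tight}
Assume the conditions of Theorem \ref{thm:lower} with $c$ sufficiently small. Assume also that $QM\ge(\Lambda d/\epsilon)^5$ and $M\ge C'd\log(d/\epsilon)$ for a sufficiently large constant $C'$. Consider all losses \eqref{eq:loss} with $\cL(\bm0)-\inf\cL\le\Delta$. The least number of global steps in which a distributed scheme finds an $\epsilon$-stationary point of every such loss with probability $0.9$ is $\Theta(\Delta\sqrt d/(\epsilon\log(QM)))$.
\end{corollary}

\begin{proof}
We have $\log(QM)\le\Gamma\le\frac65\log(QM)$, so Theorem \ref{thm:lower} gives the lower bound. For the upper bound take $\delta=0.1$ and $r=\frac1{12}\log(QM)$. A small $c$ forces $d$ to be large, so $1\le r\le d/2$. Also $B=O(d\log(d/\epsilon))$ and $QM/e^{6r}=\sqrt{QM}\ge\Lambda(d/\epsilon)^{5/2}$. Hence Eq.~\eqref{eq:budget} holds.
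\end{proof}

In this range, squaring the total number of shots per global step saves only a constant factor in the worst-case number of synchronizations.

\section{Accelerate VQE by SHARE}\label{sec:vqe}

A VQE minimizes $\cL(\bt)=\Tr(HU(\bt)\rho_0U(\bt)^\dagger)$. Normalize the Hamiltonian as $H=\frac1Q\sum_i\sum_ja_{ij}H_{ij}$, where node $i$ holds the nonidentity Pauli strings $H_{ij}$ and $\sum_j|a_{ij}|\le1$.

To collect a record, node $i$ selects term $j$ with probability $|a_{ij}|$ and draws one shift $\bs$. It measures $H_{ij}$ at $\bt^{(t)}+\frac\pi2\bs$, obtains $V\in\{\pm1\}$, and reports $Z=\sgn(a_{ij})V/f_i$. If no term is selected, it reports $Z=0$. The weight is $\Pi(\bv)=\prod_jk_{v_j}(s_j)$.

\begin{corollary}
With these records, Theorem \ref{thm:upper} holds for VQEs with $\lambda=0$ and $\Lambda=\frac1Q\sum_if_i^{-2}$. One may always take $\Delta=2$.
\end{corollary}

\begin{proof}
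We have $|\cL|\le1$, so all second partial derivatives are at most $1$ in absolute value by the parameter-shift rule. Also $|Z|\le1/f_i$. The proof of Lemma \ref{lem:weights}, with $d$ factors in place of $2d$, gives unbiasedness and covariance norm at most $20e^{6r}\Lambda d/Q$. These are the only facts about the loss and the records used to prove Theorem \ref{thm:upper}.
\end{proof}

\section{Discussion and conclusion}\label{sec:end}

We have determined, up to constant factors, how many synchronizations the distributed training of QNNs requires in the worst case. One batch of measurements determines the gradient on a ball of radius of order $\log(QM)/\sqrt d$, and on hard instances no scheme advances further than this in a global step.

Three questions remain. First, the lower bound uses a positive regularizer and different datasets on different nodes, and its constants are far from practical. It does not settle the cases $\lambda=0$, VQEs, or identical datasets, although the upper bound covers all three. Second, we have not shown tightness for budgets outside the range of Corollary \ref{cor:tight}. Third, the removal of the floor relies on global depolarizing noise with calibrated rates, and other noise would need its own mitigation step. Our results are analytical, and the performance of SHARE on hardware has yet to be tested.

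\appendix

\section{The proof of Theorem \ref{thm:upper}}\label{app:upper}

Appendix \ref{app:A1} collects two standard facts. Appendix \ref{app:A2} derives the theorem from a bound on the reweighted records, which is proved in Appendix \ref{app:A3}.

\subsection{Notation and basic facts}\label{app:A1}

As a function of one angle, $h\in[0,1]$ is a linear combination of $1$, $\cos\theta_j$, and $\sin\theta_j$. The parameter-shift rule gives $|\partial_jh|\le1/2$ and $|\partial_j\partial_lh|\le1/2$, and therefore $|\partial_j\partial_l\cE|\le1$. Hence $\nabla\cE$ is $d$-Lipschitz and $\nabla\cL$ is $(d+2\lambda)$-Lipschitz.

We use the following efficient version of the estimator of Lugosi and Mendelson \cite{lugosi}.

\begin{lemma}[Theorem 1.2, \cite{hopkins}]\label{lem:mean}
There is a universal constant $C_0$ such that for all $n,d$ and $\delta'>2^{-n/C_0}$, a polynomial-time algorithm does the following. Given $n$ independent copies of a random vector in $\mathbb R^d$ with covariance $\Sigma$, it returns with probability at least $1-\delta'$ a vector within $C_0\bigl(\sqrt{\Tr\Sigma/n}+\sqrt{\|\Sigma\|\log(1/\delta')/n}\bigr)$ of the mean.
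\end{lemma}

\subsection{Proof details}\label{app:A2}

\begin{lemma}\label{lem:weights}
Condition on $\bt^{(t)}$ and fix $\bv$ with $\|\bv\|\le r/\sqrt d$. The vectors $X_l(\bv)$ are independent and identically distributed. Their mean is $\nabla\cE(\bt^{(t)}+\bv)$, and their covariance has operator norm $\|\Sigma\|\le5e^{6r}\Lambda d/Q$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Accuracy on the ball.} Rounding toward zero maps the ball $\|\bv\|\le r/\sqrt d$ into itself, and its image has at most $(1+16rd/\epsilon)^d\le(9d^2/\epsilon)^d$ points. Apply Lemmas \ref{lem:mean} and \ref{lem:weights} at each of them with $\delta'=e^{-B}$, which is allowed because $M\ge CB$. Since $\Tr\Sigma\le d\|\Sigma\|$ and $d\le B$, the error is $O(\sqrt{\|\Sigma\|B/M})$. By Eq.~\eqref{eq:budget} it is at most $\epsilon/8$ when $C$ is large.

Rounding moves $\bv$ by at most $\epsilon/(8d)$, so it changes $\nabla\cE$ by at most $\epsilon/8$. A union bound over the grid and the $T$ global steps shows that, with probability at least $1-\delta$,
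\begin{equation}\label{eq:uniform}
\|g(\bv)-\nabla\cL(\bt^{(t)}+\bv)\|\le\epsilon/4\quad\text{in every global step, for all }\|\bv\|\le r/\sqrt d .
\end{equation}
The server evaluates $g$ only after fewer than $r/(\eta\sqrt d)$ updates of length $\eta$. Thus Eq.~\eqref{eq:uniform} covers all its evaluations, although they depend on the records.

\emph{Descent.} Assume Eq.~\eqref{eq:uniform}. If the stopping test succeeds, then $\|\nabla\cL(\hat\bt)\|\le\epsilon$. Otherwise $\|g\|>3\epsilon/4$, and the update lowers $\cL$ by at least
\[
\eta\left(\|g\|-\frac\epsilon4\right)-\frac{d+2\lambda}2\,\eta^2\ge\frac{\eta\epsilon}4 .
\]
A completed global step therefore lowers $\cL$ by at least $r\epsilon/(4\sqrt d)$. Completing all $T$ steps would lower it by more than $\Delta$, which is impossible. So the stopping test succeeds at some point, and $\cL$ has never increased.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weights}}\label{app:A3}

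\begin{proof}
For one entry $s$ of a shift, the identity $\E[k_v(s)\varphi(\frac\pi2s)]=\varphi(v)$ is immediate for $\varphi=1,\cos,\sin$. Applying it to each coordinate gives
\[
\E\Bigl[\prod_jk_{v_j}(s_j)\,\bigl(h(\bt^{(t)}+\tfrac\pi2\bs,\rho)-y\bigr)\Bigr]=h(\bt^{(t)}+\bv,\rho)-y .
\]
Given the example and the shifts, the two factors in Eq.~\eqref{eq:Z} are independent, and their means are $h-y$ at the shifted points. Hence $\E[Z\Pi(\bv)]$ is the data term of node $i$ at $\bt^{(t)}+\bv$. Differentiating in $\bv$ and averaging over the nodes gives the mean of $X_l$.

Write $\dot k_v=\partial_vk_v$. Since $\E k_v=1$ and $\alpha\le1/2$,
\begin{gather*}
1\le\E k_v^2=\frac{\cos^2v}{1-\alpha}+\frac{2-2\cos v}\alpha\le e^{2\alpha+v^2/\alpha},\\
\E\dot k_v^2=\frac{\sin^2v}{1-\alpha}+\frac1\alpha\le\frac2\alpha,\qquad
|\E k_v\dot k_v|=\left|\frac{\sin v}\alpha-\frac{\sin v\cos v}{1-\alpha}\right|\le\frac{2|v|}\alpha .
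\end{gather*}
The weight $\Pi$ is a product of $2d$ independent factors, two for each coordinate. For a unit vector $\bm u$, expand $(\bm u\cdot\nabla\Pi)^2$ into diagonal and off-diagonal terms. Because every $\E k_{v_j}^2\ge1$, the undifferentiated factors in each term contribute at most the product of all $2d$ second moments. Thus
\[
\E(\bm u\cdot\nabla\Pi)^2\le e^{4d\alpha+2\|\bv\|^2/\alpha}\left[\frac4\alpha+\Bigl(\frac4\alpha\sum_j|u_jv_j|\Bigr)^2\right]\le e^{6r}(4d+16d).
\]
Both $V$ and $(1-f_i)\tau+f_iy$ lie in $[0,1]$, so $|Z|\le1/(2f_i^2)$. The variance of $Z\,\bm u\cdot\nabla\Pi$ is therefore at most $5de^{6r}f_i^{-4}$. Averaging over the $Q$ independent nodes proves the claim.
\end{proof}

\section{The proof of Theorem \ref{thm:lower}}\label{app:lower}

Appendix \ref{app:B1} constructs a loss that contains a hidden path. Appendix \ref{app:B2} proves the theorem, given that all approximate stationary points lie at the end of this path. The remaining subsections prove the lemmas.

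\subsection{Notation and the hard instance}\label{app:B1}

\textbf{Parameters.} Put $\lambda=4\Delta\le1$, $\bar\epsilon=\epsilon/\lambda$, $\gamma=10^{-3}$, $c_0=\gamma^3/8$, and $\kappa=10^{-5}c_0$. Two constants $z_0>0$ and $c_1\in(0,1]$, depending only on $\kappa$, are fixed in Eq.~\eqref{eq:sigmoid}. For a large constant $C_1$, set
\[
K=\lceil C_1\Gamma\rceil,\qquad m=4K,\qquad \beta=\frac{12\bar\epsilon}{\kappa\sqrt d},\qquad \nu=\frac{2\cdot10^4K\beta}{c_0c_1},\qquad L=\Bigl\lfloor\frac1{50\nu}\Bigr\rfloor .
\]
Let $n$ be the largest even integer at most $d/m$, and let $b=\lfloor n/(2K)\rfloor$.

We fix $C_1$ first and then take $c$ small. The hypotheses make $\bar\epsilon$, $1/d$, and $K^2/\sqrt d$ smaller than any prescribed constant. Thus $n\ge d/(2m)$ and $b\ge d/(32K^2)$, and the quantities $\nu$, $\beta\sqrt d$, and $\sqrt d/b$ are also as small as we wish. We also have $\nu\ge\beta\ge e^{-\Gamma}$ and $K\ge\log d$.

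\medskip
\textbf{A potential on the Boolean cube.} Divide $x\in\{0,1\}^m$ into four registers of $K$ bits: three numbered $0,1,2$ and one control register. Let $w(x)$ be the fraction of ones in the control register.

The secret is a list of words $u_0,\dots,u_{L+2}\in\{0,1\}^K$. We call it \emph{separated} if any two words differ in at least $K/4$ positions. Let $e_j(x)$ be the fraction of positions where register $j\bmod3$ differs from $u_j$. For $1\le k\le L$, let $D_k=e_k+e_{k+1}$, which measures the distance to stage $k$ of the path. With $(\cdot)_+=\max\{\cdot,0\}$, define the \emph{pieces}
\begin{align*}
P_\emptyset&=1-4w-\gamma^2\nu D_1/4,\\
P_k^-&=4w-1+3\cdot\ind[k=1]-\nu(2k+D_k+e_{k-1})-200(D_k-\gamma)_+,\\
P_k^+&=24w-11+\nu(2k-D_k-e_{k+2})-200(D_k-\gamma)_+,
\end{align*}
and let $G$ be their maximum. Ascent on $P_\emptyset$ and on the $P_k^-$ leads back to stage $1$. There $w$ can grow, after which ascent on the $P_k^+$ leads forward to stage $L$.

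In each piece the term proportional to $\nu$ has absolute value at most $0.1$. Hence $P_\emptyset\ge-3.1$ and $P_k^\pm\le13.1-200(D_k-\gamma)_+$. In particular,
\begin{equation}\label{eq:far}
D_k>0.09\quad\Longrightarrow\quad P_k^\pm<P_\emptyset .
\end{equation}

Next we split $G$ between the nodes. Give each node a type $j\in\{0,1\}$, so that $Q_j\ge Q/3$ nodes have type $j$. Define $G^\circ$ like $G$, but with $e_{k+2}$ replaced by $1$ in each $P_k^+$. Then $0\le G-G^\circ\le\nu$. Let $k(x)$ be the largest $k$ with $D_k(x)\le0.1$, or $0$ if there is none, and put
\begin{equation}\label{eq:split}
G_j(x)=G^\circ(x)+\frac Q{Q_j}\bigl(G(x)-G^\circ(x)\bigr)\,\ind[k(x)\equiv j\bmod 2].
\end{equation}
The average of $G_j$ over the nodes is $G$. Moreover $|G_j-G|\le2\nu$ and $0\le G_j+4\le20$.

For $\bm\mu\in[0,1]^m$, a bar denotes the expectation over independent bits $x_a$ with means $\mu_a$, as in $\bar G(\bm\mu)$ and $\bar D_k(\bm\mu)$.

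\medskip
\textbf{From angles to bits.} The ansatz applies $R_Z(\theta_j)$ to qubit $j$ for $j\le d$, so that $\ket1$ acquires the relative phase $e^{i\theta_j}$. Further qubits store classical information. Choose $m$ disjoint blocks of $n$ parameters. For block $a$, let $\phi_a$ be the mean of its angles and $\sigma_a^2$ the sum of their squared deviations from $\phi_a$. Let $A_{a,k}$ be the average of $\exp(i\sum_{j\in S}\theta_j)$ over the $k$-subsets $S$ of the block.

\begin{lemma}\label{lem:lift}
There is a random angle $\xi_a\in(-\pi,\pi]$, whose law depends only on the deviations $\theta_j-\phi_a$ in block $a$, such that $A_{a,k}=\E e^{ik(\phi_a+\xi_a)}$ for $0\le k\le n$. It satisfies $\Pr(\xi_a\ne0)\le\sigma_a^2/2$ and $\Pr(|\xi_a|>1)\le2\sigma_a^2/n$.
\end{lemma}

Each block yields one bit through the canonical phase measurement. Order its qubits uniformly at random, draw $R$ uniformly from $\{2,4,\dots,n\}$, and store both choices. Prepare $R^{-1/2}\sum_{l=0}^{R-1}\ket{1^l0^{n-l}}$. After the ansatz, measure with the effect $\int_0^\pi\ket\psi\!\bra\psi\,d\psi/(2\pi)$ for outcome $1$, where $\ket\psi=\sum_{l=0}^{R-1}e^{il\psi}\ket{1^l0^{n-l}}$. This is a valid effect because the integral over $[0,2\pi]$ is a projector. Expanding it and using Lemma \ref{lem:lift}, the bit has mean
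\begin{equation}\label{eq:chi}
\mu_a(\bt)=\E\chi(\phi_a+\xi_a),\qquad 2\chi(\phi)-1=\sum_{k=1}^n\chi_k\frac{\sin k\phi}k .
\end{equation}
Here $\chi_k=\frac4\pi\E_R(1-k/R)_+\in[0,2]$ for odd $k$, and $\chi_k=0$ for even $k$. The function $\chi$ takes values in $[0,1]$. Subtracting the Fej\'er kernel at $\phi-\pi$ from the one at $\phi$ gives
\[
\chi'(\phi)=\E_R\,\frac{2\cos\phi\,\sin^2(R\phi/2)}{\pi R\sin^2\phi}.
\]
So $|\chi'|\le n/2$ everywhere, and $\chi'\ge0$ on $[-\pi/2,\pi/2]$.

As $n\to\infty$, the function $\chi'(z/n)/n$ converges uniformly on compact sets to $\int_0^1 2\sin^2(sz/2)/(\pi sz^2)\,ds$. This is an even, continuous, strictly positive probability density in $z$. Since $\chi(0)=1/2$, there are $z_0$ and $c_1$ such that, for all large $n$,
\begin{equation}\label{eq:sigmoid}
\chi(z_0/n)\ge1-\kappa,\qquad \chi'(\phi)\ge c_1n\quad\text{for }|\phi|\le z_0/n .
\end{equation}

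\medskip
\textbf{Adjusting the regularizer.} The regularizer could overwhelm the slope $\nu$ of the path. We cancel its effect on the block means near zero and replace it by a force of size $\beta$. Write $\arcsin^2y=\sum_{l\ge1}a_ly^{2l}$, where $a_l=4^l/\bigl(2l^2\binom{2l}l\bigr)$. Then $0<2la_l\le2$ and $\sum_la_l=\pi^2/4$. Define
\begin{equation}\label{eq:q}
q(\phi)=-\frac n{b^2}\sum_{l=1}^Ka_l\sin^{2l}(b\phi)-\beta n\sum_{\sqrt d<k\le n}\chi_k\frac{\cos k\phi}{k^2}.
\end{equation}
Since $2Kb\le n$, we can write $q(\phi)=\sum_{k=0}^nq_k\cos k\phi$. The absolute cosine coefficients of each $\sin^{2l}(b\phi)$ sum to $1$, so
\begin{equation}\label{eq:qnorm}
m\sum_k|q_k|\le3d/b^2+4\beta\sqrt d\le1/32 .
\end{equation}

\medskip
\textbf{The datasets.} Every example stores classical instructions in the extra qubits, and $O$ reads them and performs the corresponding measurement. Thus one observable, independent of the secret, serves all examples.

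A node $i$ of type $j$ holds $4d$ copies of a \emph{main example} with label $1$. It consists of the $m$ independent block states together with the stored type and secret. The measurement extracts the bits $x$ and returns $1$ with probability $\lambda(G_j(x)+4)/80$. Its output is
\[
h_i=\lambda\bigl(\bar G_j(\bm\mu(\bt))+4\bigr)/80\in[0,\lambda/4].
\]

Every node also holds the same $2d$ pairs of \emph{auxiliary examples}, which do not depend on the secret. A pair is specified by a block $a$, a size $k\in[n]$, and a number $\omega\in[-1,1]$. Both examples use a GHZ state on a stored, uniformly random $k$-subset of the block. Measuring the two quadratures of its phase gives the outputs $\frac12+\frac\omega2\operatorname{Re}A_{a,k}$ and $\frac12+\frac\omega2\operatorname{Im}A_{a,k}$. With labels $0$ and $\frac12$, their squared errors add up to
\[
\tfrac14+\tfrac\omega2\operatorname{Re}A_{a,k}+\tfrac{\omega^2}4|A_{a,k}|^2 .
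\]
For each $(a,k)$, take $\lceil32d\lambda|q_k|\rceil$ identical pairs whose values $\omega$ sum to $32d\lambda q_k$. By Eq.~\eqref{eq:qnorm} this uses at most $mn+d\le2d$ pairs. The remaining pairs have $\omega=0$.

Put $h_*=\frac1Q\sum_ih_i=\lambda(\bar G+4)/80$. By Lemma \ref{lem:lift},
\begin{equation}\label{eq:hard}
\cE=\frac{(1-h_*)^2}4+\frac1{4Q}\sum_i(h_i-h_*)^2+\lambda\sum_a\E q(\phi_a+\xi_a)+\cE_0 .
\end{equation}
The remainder $\cE_0$ consists of constants and multiples of $|A_{a,k}|^2$. It does not change when all angles of a block are shifted equally.

The contribution of the main examples to $\cE$ varies by at most $\lambda/8$. That of the auxiliary examples varies by at most $\frac1{16d}\cdot\frac54\sum|\omega|\le\lambda/8$. Therefore
\begin{equation}\label{eq:osc}
\sup\cE-\inf\cE\le\lambda/4=\Delta,
\end{equation}
and in particular $\cL(\bm0)-\inf\cL\le\Delta$.

\subsection{Proof details}\label{app:B2}

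The first lemma says that $\bar G$ can always be improved away from the last stage. The second transfers this to the circuit.

\begin{lemma}\label{lem:cube}
Let the secret be separated, let $\bm\mu\in[0,1]^m$ satisfy $\bar D_L(\bm\mu)>0.1$, and put $g_a=\partial\bar G/\partial\mu_a$. Then
\begin{equation}\label{eq:gap}
\sum_{a=1}^m\bigl|\mu_a-\ind[g_a>0]\bigr|\,\min\{|g_a|,\,2000\nu/K\}\ge c_0\nu .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:stat}
If the secret is separated and $\|\nabla\cL(\bt)\|\le\epsilon$, then $\bar D_L(\bm\mu(\bt))\le0.1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A noisy shot can be simulated from a noiseless one, because $\tau$ does not depend on the secret. So we may assume there is no noise. For small $c$ we have $L-2\ge1/(100\nu)\ge c\Delta\sqrt d/(\epsilon\Gamma)$, so the scheme has $T\le L-2$ global steps. Draw the words of the secret independently and uniformly.

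\emph{Truncated potentials.} For $1\le s<L$, define $G_j^{[s]}$ by Eq.~\eqref{eq:split} using only the stages $k\le s$. By Eq.~\eqref{eq:far}, which also holds for the pieces of $G^\circ$,
\begin{equation}\label{eq:agree}
G_j^{[s]}(x)=G_j(x)\quad\text{whenever }e_l(x)>0.1\text{ for all }l\ge s+2 .
\end{equation}
If $s\not\equiv j\bmod2$, then $G_j^{[s]}$ depends only on $u_0,\dots,u_{s+1}$. Indeed, $u_{s+2}$ occurs only in the piece $P_s^+$ of $G$, and $G$ matters only when $k(x)\equiv j$. In that case $k(x)\ne s$, so $D_s(x)>0.1$ and $P_s^+$ does not attain the maximum.

\emph{A modified experiment.} In global step $t=1,\dots,T$, answer the shots of a type-$j$ node on its main example using $G_j^{[s]}$, where $s\in\{t,t+1\}$ and $s\not\equiv j\bmod2$. By induction, everything that happens before step $t$ depends on the secret only through $u_0,\dots,u_{t+1}$. During step $t$, the view of this node depends on the secret only through $u_0,\dots,u_{s+1}$, however it adapts its shots.

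The bits $x$ drawn in any such shot are therefore independent of each $u_l$ with $l\ge s+2$. Hoeffding's inequality gives $\Pr(e_l(x)\le0.1)\le e^{-K/8}$. Run the real and modified experiments with the same randomness. By Eq.~\eqref{eq:agree} and a union bound in the modified experiment, they differ with probability at most $TQM(L+3)e^{-K/8}$.

\emph{The output.} In the modified experiment, $\hat\bt$ depends on the secret only through $u_0,\dots,u_{T+2}$, so it is independent of $u_{L+1}$. Given $\hat\bt$, the number $\bar e_{L+1}(\bm\mu(\hat\bt))$ is an average of $K$ independent variables in $[0,1]$ with mean $1/2$. It exceeds $0.1$ except with probability $e^{-K/8}$. Finally, the secret is separated except with probability $(L+3)^2e^{-K/8}$.

Since $L\le e^\Gamma$ and $QM\le e^\Gamma$, the three failure probabilities sum to at most $0.1$ when $C_1$ is large. Outside these events, Lemma \ref{lem:stat} gives $\|\nabla\cL(\hat\bt)\|>\epsilon$ in the real experiment. Hence this happens with probability at least $0.9$ for some fixed secret.
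\end{proof}

\subsection{Proof of Lemma \ref{lem:lift}}

\begin{proof}
Order the block uniformly at random, and let $S_j$ be the sum of the first $j$ deviations from $\phi_a$. Since $S_n=0$, we may regard $e^{iS_j}$ as a function on $\mathbb Z_n$ and write $e^{iS_j}=\sum_{l\in\mathbb Z_n}\hat c_l\,e^{2\pi ilj/n}$. Parseval's identity gives $\sum_l|\hat c_l|^2=1$ and
\[
\frac1n\sum_{j\in\mathbb Z_n}e^{i(S_{j+k}-S_j)}=\sum_l|\hat c_l|^2e^{2\pi ilk/n}.
\]
Let $\xi_a$ equal $2\pi l/n$ modulo $2\pi$ with probability $\E|\hat c_l|^2$. Every cyclic window of length $k$ is a uniform $k$-subset, so taking expectations proves the formula for $A_{a,k}$. The variance formula for sampling without replacement then gives
\[
1-\E\cos k\xi_a\le\frac{\E S_k^2}2=\frac{k(n-k)}{2n(n-1)}\,\sigma_a^2 .
\]
Averaging over $k=0,\dots,n-1$ yields $\Pr(\xi_a\ne0)\le\sigma_a^2/2$. The case $k=1$, together with $1-\cos1>1/4$, yields the other bound.
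\end{proof}

\subsection{Proof of Lemma \ref{lem:cube}}

\begin{proof}
Let $H=2000\nu/K$, and let $x^a$ be $x$ with bit $a$ flipped. A \emph{move} consists of a target $z\in\{0,1\}^m$ and weights $\omega_a\in[0,1]$. Its \emph{gain} for a function $P$ at $x$ is
\[
\sum_{a:\,x_a\ne z_a}\min\bigl\{\omega_a\bigl(P(x^a)-P(x)\bigr),\,H\bigr\}.
\]
Draw $x$ with independent bits of means $\mu_a$. By Jensen's inequality, the expected $a$-th term of the gain for $G$ is at most $|\mu_a-z_a|\min\{\omega_a(2z_a-1)g_a,H\}$. This is at most the $a$-th term of Eq.~\eqref{eq:gap}. It suffices to find a move, depending on $\bm\mu$, with expected gain at least $c_0\nu$.

Call $x$ \emph{typical} if $w$ and all $e_j$ are within $\gamma/8$ of their means. The probability of an atypical $x$ is at most $2(L+4)e^{-K\gamma^2/32}$, which is at most $c_0\nu/805$ for large $C_1$. One flip changes $G$ by at most $201/K$, so every gain is at least $-804$.

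Call a piece \emph{active} at $x$ if it attains the maximum. The gain for $G$ is at least the gain for any active piece. So it suffices to find a move that gains $2c_0\nu=\gamma^3\nu/4$ for every active piece at every typical $x$. From now on $x$ is typical.

Let $\mathcal N=\{k:\bar D_k\le0.1\}$. By Eq.~\eqref{eq:far}, $P_k^\pm$ can be active only if $k\in\mathcal N$. If $|k-l|\ge2$, then $D_k$ and $D_l$ compare some common register with two different words, so $D_k+D_l\ge1/4$. Hence $\mathcal N$ is empty, a single index, or two consecutive indices. By assumption $L\notin\mathcal N$.

The following comparisons follow by substitution in the definitions.
\begin{itemize}
\item[(i)] If $w\le0.2$, then $P_\emptyset\ge0.1$, and all other pieces except $P_1^-$ are negative.
\item[(ii)] If $w\le0.45$, then $P_k^+<P_k^-$. If $w\ge0.7$, then $P_k^+>P_k^-$.
\item[(iii)] If $D_k\le3\gamma$, and either $k=1$ or $w\ge0.35$, then $P_k^->P_\emptyset$.
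\item[(iv)] If $D_k\le\gamma$, then $P_k^+>P_{k-1}^+$ and $P_k^->P_{k+1}^-$, whenever these pieces exist.
\end{itemize}
Below, moving toward $u_j$ means giving register $j\bmod3$ the target $u_j$ and weight $1$. Unspecified weights are zero.

\emph{Case 1: $\bar w\le0.8$, and $\bar D_k\le2\gamma$ for some $k$, where either $k=1$ or $\bar w\ge0.4$.} By (iii), $P_\emptyset$ is not active. Give the control register the all-ones target and weight $1$. There are at least $0.19K$ flips, and each contributes at least $\min\{4/K,H\}\ge\nu/K$.

\emph{Case 2: Case 1 fails and $\bar w\le0.1$.} Then $\bar D_1>2\gamma$, and by (i) only $P_\emptyset$ and $P_1^-$ can be active. Move toward $u_1$ and $u_2$. There are at least $\gamma K$ flips, and each contributes at least $\gamma^2\nu/(4K)$ for both pieces.

\emph{Case 3: Case 1 fails and $\bar w>0.1$.} We first choose a move on the three numbered registers that gains at least $\gamma\nu/4$ for every active $P_k^\pm$. If $\mathcal N$ is empty there is nothing to do. Otherwise there are three subcases.

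(a) Suppose $\bar w>0.8$, and let $k=\max\mathcal N<L$. By (ii), we need only consider $P_k^+$ and $P_{k-1}^+$. If $\bar D_k\ge\gamma/2$, move toward $u_k$ and $u_{k+1}$. There are at least $\gamma K/4$ flips, and each raises both pieces by at least $\nu/K$. If $\bar D_k<\gamma/2$, then (iv) excludes $P_{k-1}^+$, and we move toward $u_{k+2}$. Since $k+1\notin\mathcal N$, we have $\bar e_{k+2}>0.1-\gamma/2$, so the gain is at least $0.09\nu$.

(b) Suppose $\bar w<0.4$, and let $k=\min\mathcal N$. By (ii), we need only consider $P_k^-$ and $P_{k+1}^-$. If $\bar D_k\ge\gamma/2$, moving toward $u_k$ and $u_{k+1}$ again gains at least $\gamma\nu/4$ for both. Otherwise $k\ge2$, because Case 1 fails, and (iv) excludes $P_{k+1}^-$. Move toward $u_{k-1}$. Since $k-1\notin\mathcal N$, the gain is at least $0.09\nu$.

(c) Suppose $0.4\le\bar w\le0.8$. Then $\bar D_k>2\gamma$ for all $k$. Move toward $u_k$ and $u_{k+1}$ for all $k\in\mathcal N$. These are at most three consecutive words, so they belong to different registers. Fix $k\in\mathcal N$. At least $\gamma K$ flips lower $D_k$. Since $D_k-1/K\ge\gamma$, each of them raises $P_k^\pm$ by at least $200/K\ge H$, and together they contribute at least $\gamma KH=2\nu$. The flips in the third register lose at most $\nu$ in total.

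To finish Case 3, give the control register the all-zeros target and weight $5\gamma^2\nu$. For $P_k^\pm$ this loses at most $120\gamma^2\nu$, which leaves a gain of at least $\gamma\nu/8$. For $P_\emptyset$, there are at least $0.05K$ control flips, each contributing $20\gamma^2\nu/K$, while the other flips lose at most $\gamma^2\nu/2$ in total. Its gain is thus at least $\gamma^2\nu/2$.

In every case the gain is at least $\gamma^3\nu/4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stat}}

\begin{proof}
\emph{The angles in a block nearly agree.} We use Bernstein's inequality: if a real trigonometric polynomial of degree $k$ takes values in an interval of length $\Delta$, then its $l$-th derivative is at most $k^l\Delta/2$ in absolute value.

The function $\cE$ has degree at most $2$ in each angle, so Eq.~\eqref{eq:osc} gives $|\partial_j\cE|\le\lambda/4$. Since $|\partial_j\cL|\le\lambda\bar\epsilon$, it follows that $|\theta_j|\le1/4$, and hence $|\phi_a|\le1/4$.

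Let $j$ and $l$ lie in one block, and fix $\theta_j+\theta_l$. As a function of $(\theta_j-\theta_l)/2$, $\cE$ has degree at most $4$, and it is even because the construction is symmetric within blocks. Its second derivative is at most $2\lambda$ in absolute value. Therefore $|\partial_j\cE-\partial_l\cE|\le\lambda|\theta_j-\theta_l|$, and so $|\partial_j\cL-\partial_l\cL|\ge\lambda|\theta_j-\theta_l|$. Squaring and summing over the pairs in each block gives
\begin{equation}\label{eq:sigma}
\sum_a\sigma_a^2\le\|\nabla\cL\|^2/\lambda^2\le\bar\epsilon^2 .
\end{equation}

\emph{The force on a block mean.} Let $F(\phi)=2\phi+q'(\phi)/n$. Write $q'/n=q_{\rm I}+q_{\rm II}$ according to the two sums in Eq.~\eqref{eq:q}. Then
\[
q_{\rm I}(\phi)=-\frac{\cos b\phi}b\sum_{l=1}^K2la_l\sin^{2l-1}(b\phi).
\]
All its terms have the same sign, and the full series has absolute value at most $\frac2b|\arcsin\sin b\phi|$. Hence $|q_{\rm I}|\le\min\{2|\phi|,\pi/b\}$. When $|b\phi|\le1/2$, the full series equals $-2\phi$, and bounding its tail gives $|2\phi+q_{\rm I}|\le4^{-K}\le\beta$. By Eq.~\eqref{eq:chi},
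\[
|q_{\rm II}-\beta(2\chi-1)|\le2\beta\sqrt d\,|\phi|,\qquad|q_{\rm II}|\le2\beta\log d .
\]
These estimates imply
\begin{equation}\label{eq:F}
|F(\phi)|\le3\beta\ \text{ for }|\phi|\le\frac{z_0}n,\qquad
\sgn(\phi)F(\phi)\ge\frac\beta4\ \text{ for }\frac{z_0}n<|\phi|\le\frac14 .
\end{equation}
The first bound uses $bz_0/n\le1/2$ and $2\sqrt d\,z_0/n\le1$. For the second, Eq.~\eqref{eq:sigmoid} and the monotonicity of $\chi$ give
\[
\sgn(\phi)F(\phi)\ge(2|\phi|-\pi/b)_++\beta/2-2\beta\sqrt d\,|\phi| .
\]
If $|\phi|\le\pi/b$, then $2\beta\sqrt d\,|\phi|\le\beta/4$. Otherwise $2\beta\sqrt d\,|\phi|\le|\phi|\le2|\phi|-\pi/b$.

\emph{The balance of forces.} Let $\partial^{(a)}$ be the average of $\partial_j$ over block $a$. Shifting the whole block preserves the law of $\xi_a$, so $\partial^{(a)}\mu_a=\E\chi'(\phi_a+\xi_a)/n$, which has absolute value at most $1/2$. When $|\xi_a|\le1$ we have $\chi'(\phi_a+\xi_a)\ge0$. Lemma \ref{lem:lift} therefore gives
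\begin{equation}\label{eq:p}
J_a:=\partial^{(a)}\mu_a+\frac{\sigma_a^2}n\ge\frac{\chi'(\phi_a)}{2n}\ge0 .
\end{equation}
Apply $\partial^{(a)}/\lambda$ to $\cL$, using Eq.~\eqref{eq:hard}. The regularizer gives $2\phi_a$, and $\cE_0$ gives $0$. The other three terms contribute as follows.
\begin{itemize}
\item The first gives $-\zeta g_a\partial^{(a)}\mu_a$, where $\zeta=(1-h_*)/160\in[1/220,1/160]$ and $|g_a|\le201/K\le1$.
\item The second gives at most $\nu^2$ in absolute value, because $|G_j-G|\le2\nu$.
\item The third gives $\E q'(\phi_a+\xi_a)/n$. By Lemma \ref{lem:lift}, this is within $\sigma_a^2(\pi/b+2\beta\log d)$ of $q'(\phi_a)/n$.
\end{itemize}
By the Cauchy--Schwarz inequality, $\sum_a|\partial^{(a)}\cL|/\lambda\le\bar\epsilon\sqrt d/n\le2m\bar\epsilon/\sqrt d$. Together with Eq.~\eqref{eq:sigma}, this yields
\begin{equation}\label{eq:balance}
\sum_a|F(\phi_a)-\zeta g_aJ_a|\le\frac{2m\bar\epsilon}{\sqrt d}+\bar\epsilon^2\Bigl(\frac\pi b+2\beta\log d+\frac1n\Bigr)+m\nu^2\le\frac{3m\bar\epsilon}{\sqrt d}=\frac{\kappa m\beta}4 .
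\end{equation}
For the second inequality, note that the two error terms divided by $m\bar\epsilon/\sqrt d$ are $O(\bar\epsilon)$ and $O(\bar\epsilon K^2/\sqrt d)$.

\emph{Conclusion.} By Eq.~\eqref{eq:balance}, all but at most $\kappa m$ blocks satisfy $|F(\phi_a)-\zeta g_aJ_a|<\beta/4$. Consider such a block. If $|\phi_a|\le z_0/n$, then Eqs.~\eqref{eq:sigmoid}, \eqref{eq:F}, and \eqref{eq:p} give $|g_a|\le1760\beta/c_1$. Otherwise, Eqs.~\eqref{eq:F} and \eqref{eq:p} force $g_a$ to have the sign of $\phi_a$. Since $|\mu_a-\chi(\phi_a)|\le\sigma_a^2/2\le\kappa$, we then have $|\mu_a-\ind[g_a>0]|\le2\kappa$.

The left-hand side of Eq.~\eqref{eq:gap} is therefore at most
\[
\frac{1760\,m\beta}{c_1}+3\kappa m\,\frac{2000\nu}K=0.352\,c_0\nu+0.24\,c_0\nu<c_0\nu .
\]
By Lemma \ref{lem:cube}, $\bar D_L\le0.1$.
\end{proof}

\end{document}
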